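# Optimal User-Level Private Linear Regression Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A user-level private algorithm has to limit the influence of users who contribute many data points. For linear regression with public features, [EMM+20] does this with weights computable in polynomial time, and shows that weights can be far better than a cap on the number of samples. This leaves open how far weights are from the best private algorithm, and whether an efficient method can close the distance.

We show that none can, unless NP = RP. For estimating one coefficient when each user has at most $s$ samples, weighted averaging is within a factor $O(s)$ of the optimal private squared error on every design, and a factor $s/\mathrm{polylog}(s)$ is NP-hard. For prediction error and any $\gamma>0$, it is NP-hard to privately reach error $n^{-\gamma}$ from $n$ samples on designs where an inefficient private algorithm reaches $n^{-1+\gamma}$. These results allow the privacy parameter $\varepsilon$ to be small. The second gap also holds at every constant $\varepsilon$ if $k$-clique has no randomized fixed-parameter algorithm. For one coefficient, it survives unlimited preprocessing of the features if injective one-way functions exist.

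## 1 Introduction

Differential privacy [DMNS06] requires that no single user have much effect on the output of an algorithm. When users own several data points each, the algorithm must decide how much of each user's data to rely on.

[AKMV19] studied the simplest rule, which caps the number of samples per user. [EMM+20] replaced the cap by weights. For linear regression with public features and private labels, they showed that the best weights solve a convex program and can beat the best cap by an unbounded factor.

Weights are not the end of the story. The average of $s$ samples from one user is concentrated. For identically distributed data, an algorithm that exploits this can reduce the squared error due to privacy by a further factor of about $s$ [LSA+21]. One would like the same saving in the setting of [EMM+20], where users have arbitrary features and so carry different information. This leads to the question of this paper: is there an efficient way to bound user contributions that competes with the best private algorithm on every design?

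The answer is no. The saving can exist statistically and still be computationally out of reach. To realize it, an algorithm has to notice when a few users disagree with the rest, and for general features this is a decoding problem. The difficulty comes from privacy alone. Our model is well specified, with no outliers and no sparsity constraint, so least squares solves the non-private problem.

### 1.1 Our results

In Section 3, we begin with a single coefficient. We prove that weighted averaging is within a factor $O(s)$ of every private algorithm, linear or not (Theorem 1). We then prove that a factor $s/\mathrm{polylog}(s)$ is NP-hard for every large constant $s$ (Theorem 2). So weighted averaging has the best approximation ratio available in polynomial time, up to logarithmic factors in $s$.

In Section 4, we prove our main result, which covers parameter error and prediction error (Theorem 3). An efficient private algorithm cannot guarantee *any* polynomial rate $n^{-\gamma}$, even on designs where a more private algorithm attains $n^{-1+\gamma}$. Prediction error does not depend on the basis, so preconditioning does not help. The main technical step is the hardness of decoding noise-stable real codes from an arbitrarily small constant fraction of their distance (Theorem 4).

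In Section 5, we let the algorithm spend unlimited time on the public features before it sees the labels. The gap remains for a single coefficient, assuming injective one-way functions (Theorem 5).

All of our reductions are randomized.

### 1.2 Related work

The gain from many samples per user is studied in [LSA+21, CFMT22, GKK+23]. Efficient algorithms are known in several structured settings, including discrete distributions [KMM+26], longitudinal regression [SAR26], and item-level regression with small leverage scores [BHH+24].

Cryptographic barriers to privacy are known for synthetic data [UV11] and PAC learning [BZ16]. Closest to our work, [GH22] turns accurate private algorithms into robust ones by group privacy. They deduce gaps for sparse mean estimation under a planted clique conjecture and, assuming NP ≠ RP, for learning parities with very small failure probability. Our Lemma 2 is their argument. [CDMM26, ABCS26] use it to give evidence of gaps in private regression with random features. To our knowledge, no NP-hardness result was known for private estimation in a well-specified linear model.

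Our constructions build on coding theory. The warm-up combines a label cover reduction in the style of [ABSS97] with the two-formula promise problem of [ESY84]. The use of two-dimensional subcodes to force sparse tensors to have rank one appears in [AK14]. [BGLR25] carried it to the reals with kernels of random integer matrices, and our Lemma 4 is a noise-stable variant of their gadget.

[KL26] recently proved NP-hardness of decoding at any constant fraction of the distance, for lattices and for codes over finite fields. Theorem 4 is a counterpart for real codes with polynomially bounded noise amplification, which regression requires. Decoding with preprocessing goes back to [BN90], and Lemma 7 is in the spirit of the super-assignments of [DKRS03]. For the hardness of non-private *sparse* regression, see [ZWJ14, GVV24].

## 2 Preliminaries

### 2.1 Regression with user-level label privacy

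An *instance* consists of a public rational matrix $X$ with rows $X_1,\dots,X_n$ and full column rank $d$, and a public partition of $[n]$ into users $S_1,\dots,S_m$. Let $s=\max_l|S_l|$. The labels $y_i\in[-1,1]$ are independent, with $\mathbb E[y_i]=X_i\cdot\beta$. We call $\beta$ *admissible* if $\|X\beta\|_\infty\le1$. This is the model of [EMM+20], without a separate assumption on the variance. Our lower bounds use only labels in $\{-1,1\}$.

**Definition 1** ([DMNS06]). *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(y)\in E]\le e^\varepsilon\Pr[\mathcal A(y')\in E]+\delta$ for all events $E$ and all $y,y'$ that agree outside one set $S_l$.*

We use two standard consequences. Changing one user moves the output distribution by at most $\varepsilon+\delta$ in total variation. If $y$ and $y'$ differ in at most $w$ users, then

$$\Pr[\mathcal A(y')\in E]\le e^{\varepsilon w}\big(\Pr[\mathcal A(y)\in E]+w\delta\big).\tag{1}$$

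We consider three losses:

- the *coefficient loss* $(\tilde\theta-a\cdot\beta)^2$, where $a\ne0$ is part of the instance (a change of basis makes $a\cdot\beta$ a coordinate);
- the *parameter loss* $\|\tilde\beta-\beta\|_2^2$;
- the *prediction loss* $\frac1n\|X(\tilde\beta-\beta)\|_2^2$.

The *risk* of an algorithm is the supremum of its expected loss over label distributions in the model. For a given instance, $\mathrm{OPT}(\varepsilon,\delta)$ is the infimum of the risk over all $(\varepsilon,\delta)$-DP algorithms, whatever their running time.

### 2.2 Stable matrices

For an $m\times d$ matrix $A$ of rank $d$, let $A^{(s)}$ be the instance in which user $l$ has $s$ data points, each with feature vector $A_l$. It has $n=ms$.

**Definition 2.** *Let $K,\kappa\ge1$. The matrix $A$ is $(K,\kappa)$-stable for $a$ if, for all $v\in\mathbb R^d$ and $\eta\ge0$,*

$$\#\{l:|A_l\cdot v|>\eta\}<K\quad\Longrightarrow\quad|a\cdot v|\le\kappa\eta.$$

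*It is $(K,\kappa)$-stable if this holds for every coordinate vector $a$.*

Stability for $a\neq 0$ implies $K\le m$. It also gives $|a\cdot\beta|\le\kappa$ for admissible $\beta$.

## 3 Warm-up: estimating one coefficient

Throughout this section we use the coefficient loss.

### 3.1 The weighted averaging algorithm

Algorithm 1 is the weighted averaging algorithm of [EMM+20] for one coefficient. The only change is that it may leave some weight $c'$ unused, at the price of bias.

---

**Algorithm 1** Weighted Averaging

**Input:** an instance, $\varepsilon$, labels $y$

1. Let $\Delta(c)=\max_l\sum_{i\in S_l}|c_i|$.
2. Find $c,c'\in\mathbb R^n$ minimizing $\|c'\|_1+\|c\|_2+\Delta(c)/\varepsilon$ subject to $X^T(c+c')=a$.
3. **return** $c\cdot y+\mathrm{Lap}(2\Delta(c)/\varepsilon)$.

---

The program is convex and a constant-factor solution suffices, so the algorithm runs in polynomial time. The analysis combines the duality for affine estimators [Don94] with a coupling bound [ASZ21].

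**Theorem 1.** *Algorithm 1 is $(\varepsilon,0)$-DP. On every instance and for every $\delta\le\varepsilon$, its risk is at most $O(s)\cdot\mathrm{OPT}(\varepsilon,\delta)$.*

*Proof.* The sensitivity of $c\cdot y$ is at most $2\Delta(c)$, which gives privacy. Let $V$ be the value of the program. The bias is $|c'\cdot X\beta|\le\|c'\|_1$ and the variance is at most $\|c\|_2^2+8\Delta(c)^2/\varepsilon^2$. So the risk is at most $8V^2$.

By convex duality, there are $v\in\mathbb R^d$ and $u,u'\in\mathbb R^n$ with

$$a\cdot v=V,\quad \|Xv\|_\infty\le1,\quad Xv=u+u',\quad\|u\|_2\le1,\quad\sum_l\max_{i\in S_l}|u'_i|\le1/\varepsilon.$$

Let $P_\mu$ be the law of independent $\pm1$ labels with mean vector $\mu$. If $\mu,\mu'$ have entries in $[-\frac12,\frac12]$, then $\mathrm{KL}(P_\mu\|P_{\mu'})\le\frac43\|\mu-\mu'\|_2^2$. By Pinsker's inequality, their total variation distance is at most $\|\mu-\mu'\|_2$.

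Put $\alpha=1/(6\sqrt s)$. The distance between $P_0$ and $P_{\alpha u}$ is at most $\alpha$. Applying the same bound to each user, we can couple $P_{\alpha u}$ and $P_{\alpha Xv}$ so that at most $\alpha\sqrt s/\varepsilon$ users differ in expectation. Hence the outputs of any $(\varepsilon,\delta)$-DP algorithm under $P_0$ and $P_{\alpha Xv}$ are within distance $\alpha+2\alpha\sqrt s\le\frac12$.

The two targets differ by $\alpha V$. Under one of the two distributions, the error is therefore at least $\alpha V/2$ with probability at least $\frac14$. Thus $\mathrm{OPT}(\varepsilon,\delta)\ge V^2/(576s)$. ∎

### 3.2 An inefficient algorithm

On a stable design, a private algorithm can benefit from all $s$ samples of each user. Let $\bar y_l$ be the average label of user $l$ in $A^{(s)}$, and define

$$\eta_0=\sqrt{2\ln(16ms/K)/s},\qquad \mathrm{err}(\beta')=\#\{l:|\bar y_l-A_l\cdot\beta'|>\eta_0\}.$$

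Algorithm 2 is an exponential mechanism [MT07] with a score of the inverse sensitivity type [AD20].

---

**Algorithm 2** Fewest Disagreeing Users

**Input:** $A,a,K,\kappa,\varepsilon$, labels $y$

1. Let $\Theta$ be the set of integer multiples of $\kappa\eta_0$ in $[-\kappa,\kappa]$.
2. Let $\mathrm{score}(\theta)=\min\{\mathrm{err}(\beta'):|a\cdot\beta'-\theta|\le\kappa\eta_0\}$.
3. **return** $\theta\in\Theta$ with probability proportional to $e^{-\varepsilon\cdot\mathrm{score}(\theta)/2}$.

---

**Lemma 1.** *If $A$ is $(K,\kappa)$-stable for $a$ and $\varepsilon K\ge4\ln s$, then $A^{(s)}$ has $\mathrm{OPT}(\varepsilon,0)=O(\kappa^2\eta_0^2)$.*

The proof is in Appendix A.

### 3.3 Comparing efficient and inefficient algorithms

An accurate private algorithm can be used as a decoder.

**Lemma 2** (following [GH22]). *Let $\beta$ be admissible, and let $r\in\{0,1\}^m$ differ from $A\beta$ in at most $w$ entries. Let $\tilde\theta$ be an $(\varepsilon,\delta)$-DP estimator of $a\cdot\beta$ on $A^{(s)}$ with risk at most $\rho$. Run it on independent $\pm1$ labels that have mean $r_l$ for user $l$. Then*

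$$\Pr\big[|\tilde\theta-a\cdot\beta|\ge\tfrac12\big]\le e^{\varepsilon w}(4\rho+w\delta).$$

*Proof.* Redrawing the labels of at most $w$ users gives a sample from the model with parameter $\beta$. On that sample the probability is at most $4\rho$, by Markov's inequality. Now apply (1). ∎

**Theorem 2.** *There is a constant $C$ such that the following holds for every sufficiently large constant $s$. Unless NP = RP, no polynomial-time algorithm that takes $\varepsilon$ and an instance with $s$ data points per user is $(\varepsilon,\varepsilon/100)$-DP and has risk at most $(s/\ln^Cs)\cdot\mathrm{OPT}(\varepsilon,0)$.*

We use two known results.

- **Label cover** [ALM+98, Raz98]. For each constant $\zeta\in(0,\frac12)$, a formula can be mapped in polynomial time to a bipartite graph with maps $\pi_e:[R]\to[R]$ on its edges, where $R\le\zeta^{-O(1)}$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. For a satisfiable formula, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a $\zeta$ fraction.
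- **Isolation** [VV86]. If the satisfying input of a uniquely satisfiable formula or circuit can be found in randomized polynomial time, then NP = RP.

*Proof of Theorem 2.* Given formulas $\varphi_0,\varphi_1$ of which exactly one is satisfiable, we will determine which. Applying this to the two restrictions of each variable finds the assignment of a uniquely satisfiable formula.

Let $g=\lceil16\ln s\rceil$ and $\zeta=1/(2g^2)$. Build the label cover graphs $G_0,G_1$. Discard isolated vertices and duplicate edges uniformly so that both graphs have $N$ edges.

The coordinates of $\beta$ are the target $\tau$ and a number $z_{u,i}$ for each vertex $u$ and label $i$. We describe rows of $A$ as linear forms. Each edge $e=(u,v)$ contributes the $2R$ rows $z_{u,i},z_{v,i}$. It also contributes $g$ copies of each of the *check rows*

$$\tau-\sum_jz_{v,j},\qquad\qquad z_{v,j}-\sum_{i\in\pi_e^{-1}(j)}z_{u,i}\quad(j\in[R]).$$

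This matrix has full column rank.

We claim that $A$ is $(gN/2,3R^2)$-stable for $\tau$. Suppose that fewer than $gN/2$ rows exceed $\eta$ in absolute value, while $|\tau|>3R^2\eta$. Let $L_u=\{i:|z_{u,i}|>\eta\}$. In the graph of the unsatisfiable formula, at least half of the edges contribute fewer than $g$ rows exceeding $\eta$.

For such an edge, $|L_u|,|L_v|<g$ and every check row is at most $\eta$ in absolute value. The first check gives a $j$ with $|z_{v,j}|>2R\eta$. The second then gives an $i\in L_u$ with $\pi_e(i)=j$. So random labels from the lists satisfy at least a $\zeta$ fraction of the edges in expectation, a contradiction.

Set $K=gN/2$, $w=2N$ and $\varepsilon=1/w$. Then $\varepsilon K\ge4\ln s$ and $m/K=O(R)$, so Lemma 1 gives $\mathrm{OPT}(\varepsilon,0)\le(\ln s)^{O(1)}/s$. For large $C$, the assumed algorithm therefore has risk at most $1/100$.

Let $r$ be $1$ on the rows $\tau-\sum_jz_{v,j}$ of $G_1$ and $0$ elsewhere.

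- If $\varphi_0$ is satisfiable, take $\tau=1$. Let $z$ be the indicator of a satisfying labeling on $G_0$, and zero on $G_1$.
- If $\varphi_1$ is satisfiable, take $\tau=0$. Let $z$ be minus the indicator of a satisfying labeling on $G_1$, and zero on $G_0$.

In both cases $\beta$ is admissible and $A\beta$ differs from $r$ in $w$ entries. By Lemma 2, rounding the output reveals $\tau$ except with probability $0.05e<\frac13$. ∎

## 4 Extension to prediction error

The design above is shown to be stable only for $\tau$. Its other coordinates may be impossible to estimate privately, so it gives no gap for the full regression problem. We now build designs on which *all* of $\beta$ can be estimated.

**Definition 3.** *An instance is $\gamma$-easy at $\varepsilon$ if $\mathrm{OPT}(\gamma\varepsilon,n^{-1/\gamma})\le n^{-1+\gamma}$. An algorithm $\gamma$-solves the instance at $\varepsilon$ if, on that instance, it is $(\varepsilon,1/n)$-DP and has risk at most $n^{-\gamma}$.*

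**Theorem 3** (Main theorem). *Fix $\gamma\in(0,\frac12)$ and any of the three losses. Suppose that a polynomial-time algorithm $\gamma$-solves at $\varepsilon$ every instance that is $\gamma$-easy at $\varepsilon$.*

1. *If this holds for all $\varepsilon\in[n^{-\gamma},1]$, given as input, then NP = RP.*
2. *If this holds for one constant $\varepsilon>0$, then $k$-clique on $N$-vertex graphs has a randomized algorithm with running time $f(k)N^{O(1)}$, for some function $f$.*

The second conclusion would refute the randomized exponential time hypothesis. In particular, the optimal private risk is hard to approximate within a factor $n^{1-2\gamma}$. Nothing is required of the algorithm on instances that are not easy.

The proof has two ingredients. The first is a vector version of Lemma 1, proved in Appendix B by propose-test-release [DL09].

**Lemma 3.** *Let $A$ be $(K,\kappa)$-stable with $K\ge8$. If $\delta\le1/s$ and $\varepsilon K\ge16\ln(1/\delta)$, then $A^{(s)}$ has $\mathrm{OPT}(\varepsilon,\delta)=O(d^3\kappa^2\eta_0^2(1+\varepsilon^{-2}))$ for the parameter loss. For the prediction loss, the bound is multiplied by $\max_l\|A_l\|_2^2$.*

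The second is a reduction to decoding. A *constraint problem* has $k$ variables with values in $[q]$, and a list of forbidden pairs of variable-value choices. A choice can be deleted by forbidding it together with itself. By padding, we assume that $k\ge6$ is even and $q\ge2$.

A circuit of fan-in two gives a constraint problem with $q=4$. It has one variable per gate or input, whose value lists the bits entering that node, and pairs that disagree on a wire are forbidden. Its solutions correspond bijectively to the inputs of the circuit.

**Theorem 4.** *For every integer $g\ge1$ there are constants $t,C$ and a randomized polynomial-time map from constraint problems to pairs $(A,r)$ with $A\in\mathbb Z^{m\times d}$ and $r\in\{0,1\}^m$. Every coordinate vector is a row of $A$, and $m$, $d$ and the entries of $A$ are at most $(kq)^C$ in absolute value. If the problem has exactly one solution, then with probability at least $1/200$:*

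1. *$A$ is $(gk^t,(kq)^C)$-stable;*
2. *there is an admissible $\beta^*\in\{0,1\}^d$, from which the solution can be read off, such that $A\beta^*$ differs from $r$ in $k^t$ entries.*

### 4.1 Random linear equations

We give each value many possible tags. Random linear equations will then leave just one way to tag the solution. Set

$$b=(10kq)^{20},\qquad p_j=\binom{2bj}{bj}4^{-bj},\qquad L=\lfloor(1-2/k)\,p_k^{-16}\rfloor.$$

A *position* is a triple (variable, value, tag) in $[k]\times[q]\times[L]$. There are $M=kqL=(kq)^{O(1)}$ positions. The positions of one variable form a *block*. A *selection* is a vector $\chi\in\{0,1\}^M$ with exactly one $1$ in each block.

Let $H$ be a $16k\times M$ matrix with independent entries, each a sum of $2b$ independent uniform signs. Write $H_I$ for the submatrix with columns in $I$.

**Lemma 4.**

1. *For each assignment in $[q]^k$, with probability at least $1/100$, exactly one selection with these values lies in $\ker H$.*
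2. *With probability at least $199/200$, for every $I$ of size $3k/2$, the second smallest singular value of $H_I$ is at least $1/(15k)$.*

The proof is in Appendix B. Call $H$ *good* if it has the property in part 2 and its kernel contains a selection.

Let $\mathcal E$ be the following system in variables $z_1,\dots,z_M$:

$$Hz=0,\qquad\sum_{i\in B}z_i-1=0\ \text{ for each block }B,\qquad z_iz_{i'}=0\ \text{ for each forbidden pair of positions}.$$

Its Boolean solutions are the selections in $\ker H$ whose values solve the constraint problem.

### 4.2 Sparse approximate solutions

We reduce polynomials modulo $z_i^2=z_i$. A *functional of degree $j$* is a linear map $\Lambda$ from polynomials of degree at most $j$ to $\mathbb R$. An example is evaluation at a Boolean point $\chi$, written $\mathrm{ev}_\chi$. Fix $\eta\ge0$.

- $\Lambda$ *satisfies a system within $\eta$* if $|\Lambda(QP)|\le\eta$ for every equation $P=0$ and every product $Q$ of at most $j-\deg P$ variables.
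- The *weight* of $\Lambda$ is the number of tuples $(i_1,\dots,i_j)\in[M]^j$ with $|\Lambda(z_{i_1}\cdots z_{i_j})|>\eta$.
- The *slice* $\Lambda_i$ is the functional $F\mapsto\Lambda(z_iF)$ of degree $j-1$.

The weight of $\Lambda$ is the sum of the weights of its slices. If $\Lambda$ satisfies a system within $\eta$, so does every slice. Moreover, $\Lambda_i$ satisfies $z_i-1=0$ exactly.

All degrees will be at most a constant $t$. We write $u\approx u'$ if $|u-u'|\le(kq)^C\eta$, where $C$ depends only on $t$ and may grow from line to line. For vectors and functionals, this is meant on each coordinate or monomial. We may add polynomially many such relations and multiply them by polynomially bounded numbers.

In the next two lemmas, $H$ is good and $\mathcal F$ is $\mathcal E$, possibly with an extra equation $z_i-1=0$. The functional $\Lambda$ has degree $j\le t$ and satisfies $\mathcal F$ within $\eta$.

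**Lemma 5.** *Let $j\ge2$ and $|I|\le3k/2$. If $\Lambda_i\approx0$ for all $i\notin I$, then either $\Lambda\approx0$ or $\Lambda\approx\Lambda(1)\,\mathrm{ev}_\chi$ for a Boolean solution $\chi$ of $\mathcal F$.*

*Proof.* Enlarge $I$ to size $3k/2$, and write $z_0=1$. For a product $Q$ of $j-1$ factors from $z_0,\dots,z_M$, consider $u=(\Lambda(Qz_i))_{i=1}^M$. We have $Hu\approx0$, and $u_i\approx0$ outside $I$. Since $H$ is good, $u$ is approximately a multiple of the bottom right singular vector of $H_I$, extended by zeros.

The first block equation expresses $\Lambda(Qz_0)$ approximately as a sum of entries of $u$. So there is a nonzero $v\in\mathbb R^{M+1}$, independent of $Q$, such that $(\Lambda(Qz_i))_{i=0}^M$ is approximately a multiple of $v$.

Scale $v$ so that $v_h=1=\|v\|_\infty$ for some $h$. Then $\Lambda(Qz_i)\approx v_i\Lambda(Qz_h)$. Let $\lambda=\Lambda(z_h^j)$. Replacing one factor at a time gives

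$$\Lambda(z_{i_1}\cdots z_{i_j})\approx\lambda v_{i_1}\cdots v_{i_j}\qquad(0\le i_1,\dots,i_j\le M).$$

Since $z_h^{j-1}z_0=z_h^j$, we get $\lambda v_0\approx\lambda$. So the displayed relation also holds for products of fewer than $j$ factors. In particular, $\Lambda(1)\approx\lambda$ and $\lambda v_i^2\approx\lambda v_i$.

Let $\chi_i\in\{0,1\}$ be nearest to $v_i$. Then $|v_i-\chi_i|\le2|v_i^2-v_i|$, so $\lambda v_i\approx\lambda\chi_i$. Hence $\Lambda\approx\lambda\,\mathrm{ev}_\chi$. If $\chi$ violates an equation $P=0$, then $|P(\chi)|\ge1$ and $\lambda P(\chi)\approx\Lambda(P)\approx0$, so $\Lambda\approx0$. ∎

Let $D_j=(k/2)(3k/2)^{j-1}$. Put $\nu_j=D_j$ if $\mathcal F$ has no Boolean solution, and $\nu_j=\min(D_j,k^j)$ otherwise.

**Lemma 6.**

1. *If $j\ge1$ and $\Lambda$ has weight less than $\nu_j$, then $\Lambda\approx0$.*
2. *If $j\ge2$ and $\Lambda$ has weight less than $(3k/2)\nu_{j-1}$, then the conclusion of Lemma 5 holds.*

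*Proof.* We use induction on $j$. For $j=1$, let $u=(\Lambda(z_i))_i$ and take a selection $\chi^\circ\in\ker H$. Choose $I$ of size $3k/2$ containing the support of $\chi^\circ$ and the fewer than $k/2$ indices with $|u_i|>\eta$. The bottom singular vector of $H_I$ is proportional to $\chi^\circ$, so $u\approx\lambda\chi^\circ$ for some $\lambda$. Some index in the support of $\chi^\circ$ has $|u_i|\le\eta$. Thus $\lambda\approx0$ and $u\approx0$, and a block equation gives $\Lambda(1)\approx0$.

Let $j\ge2$. Under the hypothesis of part 2, fewer than $3k/2$ slices have weight at least $\nu_{j-1}$. All other slices are approximately zero by induction, so Lemma 5 applies.

For part 1, note that $\nu_j\le(3k/2)\nu_{j-1}$, so part 2 applies. Suppose that $\Lambda\approx\Lambda(1)\mathrm{ev}_\chi$ for a solution $\chi$. Then $\nu_j\le k^j$. So $|\Lambda|\le\eta$ on one of the $k^j$ tuples from the support of $\chi$, which gives $\Lambda(1)\approx0$. ∎

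### 4.3 The hard design

*Proof of Theorem 4.* Choose $t$ with $\frac14(\frac32)^{t-2}\ge g$ and let $K=gk^t$. Then $K\le(k/2)D_{t-1}$.

The columns of $A$ are indexed by the multilinear monomials of degree at most $t$. So a vector in $\mathbb R^d$ is a functional $\Lambda$ of degree $t$. The rows are:

- $\Lambda(z_{i_1}\cdots z_{i_t})$, once for each tuple in $[M]^t$;
- $K$ copies of $\Lambda(QP)$, for each equation $P=0$ of $\mathcal E$ and each product $Q$ of at most $t-\deg P$ variables;
- $K$ copies of $\Lambda(1)$.

Let $r$ be $1$ on the last group and $0$ elsewhere. The size bounds hold, and every coordinate vector is a row.

Suppose that the constraint problem has exactly one solution. By Lemma 4, with probability at least $1/200$, $H$ is good and $\mathcal E$ has exactly one Boolean solution $\chi^*$. Take $\beta^*=\mathrm{ev}_{\chi^*}$. Then $A\beta^*$ equals $r$, except for $k^t$ ones in the first group. This proves part 2.

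For part 1, suppose that fewer than $K$ rows exceed $\eta$ in absolute value at $\Lambda$. Then $\Lambda$ satisfies $\mathcal E$ within $\eta$, has $|\Lambda(1)|\le\eta$, and has weight less than $K$. Let $I$ consist of the support of $\chi^*$ and all $i$ whose slice has weight at least $D_{t-1}$. Then $|I|\le k+k/2$.

For $i\notin I$, the slice $\Lambda_i$ satisfies $\mathcal E\cup\{z_i-1=0\}$ within $\eta$. This system has *no* Boolean solution, because $\chi^*_i=0$. So Lemma 6 applies with $\nu_{t-1}=D_{t-1}$ and gives $\Lambda_i\approx0$. Lemma 5 and $\Lambda(1)\approx0$ now give $\Lambda\approx0$, which is the required stability. ∎

### 4.4 Proof of the main theorem

Apply Theorem 4 with $g=\lceil128/\gamma^3\rceil$ to a constraint problem with exactly one solution, and suppose that the construction succeeds. Let $w=k^t$ and $K=gw$. Let $s=(kq)^{C'}$, where the constant $C'$ is chosen last and is large. We arrange that

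$$\tfrac\gamma4\ln s\le\varepsilon w\le\tfrac\gamma2\ln s.\tag{2}$$

For part 1, the problem comes from a uniquely satisfiable circuit, with output $0$ forbidden. We choose a rational $\varepsilon$ satisfying (2). Since $q=4$, it lies in $[n^{-\gamma},1]$ for large $k$.

For part 2, $\varepsilon$ is fixed. Before the construction, we pad the alphabet with deleted values until $\ln q\ge2\varepsilon k^t/\gamma$. Afterwards we repeat each row $\lfloor\gamma\ln s/(2\varepsilon k^t)\rfloor$ times. This multiplies $m$, $w$ and $K$ by the same factor $O(\log s)$, and gives (2).

*The instance $A^{(s)}$ is easy.* We have $n=ms\le s^2$, and so

$$\gamma\varepsilon K\ge\tfrac{g\gamma^2}4\ln s\ge16\ln(n^{1/\gamma}).$$

By Lemma 3, $\mathrm{OPT}(\gamma\varepsilon,n^{-1/\gamma})\le(kq)^{C''}\ln(s)/s$, where $C''$ does not depend on $C'$. This is at most $n^{-1+\gamma}$ for large $C'$. For the coefficient loss, Lemma 1 gives the same bound for each coordinate, even with $\delta=0$.

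*The algorithm decodes.* Every coordinate vector is a row of $A$, so the parameter loss is at most $m$ times the prediction loss. Under any of the three losses, the assumed algorithm thus estimates each coordinate of $\beta$ privately, with risk at most $mn^{-\gamma}$. Run it on labels with means $r$. By Lemma 2 and (2), a given coordinate of $\beta^*$ is rounded incorrectly with probability at most

$$s^{\gamma/2}\big(4ms^{-\gamma}+w/s\big)\le\frac1{2d}.$$

So we recover $\beta^*$, and the solution, with overall probability at least $1/400$. Solutions can be verified, so part 1 follows from [VV86].

For part 2, write $k$-clique as a constraint problem whose values are the $N$ vertices. It remains to make its solution unique. For each variable independently, choose $h$ uniformly from $\{0,\dots,\lceil\log_2N\rceil\}$ and keep each value with probability $2^{-h}$. From any fixed nonempty set of values, exactly one survives with probability $\Omega(1/\log N)$.

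Apply this first to the values of the first variable that extend to a clique. Then apply it to the values of the second variable that extend the surviving choice to a clique, and so on. If a clique exists, exactly one solution survives with probability at least $(O(\log N))^{-k}\ge1/(f(k)N)$, for a suitable $f$. The padding depends only on $k$, and the exponents above do not depend on $k$. Repetition therefore gives the claimed algorithm. ∎

## 5 Hardness with preprocessing

Since the features are public, one might hope to do the hard work once, as one does when computing weights. We model this by allowing a separate circuit for each instance.

**Assumption 1.** *There are injective maps $f_N:\{0,1\}^N\to\{0,1\}^{N'}$, computed by circuits of size $N^{O(1)}$, such that no polynomial-size circuit family recovers $x$ from $f_N(x)$ for all $x$.*

This requires only worst-case hardness of inversion.

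**Theorem 5.** *Suppose Assumption 1 holds. Fix $\gamma\in(0,\frac12)$ and the coefficient loss. For every polynomial $p$, there are an instance and an $\varepsilon\in[n^{-\gamma},1]$ such that the instance is $\gamma$-easy at $\varepsilon$, but no randomized circuit of size $p(\text{instance size})$ $\gamma$-solves it at $\varepsilon$.*

The design must now serve all inputs $x$ at once, so $\mathcal E$ has many solutions. The following lemma replaces uniqueness. Both proofs are in Appendix C.

**Lemma 7.** *Let $H$ be good, let $g\ge2$ be an integer, and let $t=8g^2$. Suppose that $\Lambda$ has degree $t$, satisfies $\mathcal E$ within $\eta$, and has weight less than $gk^t$. Then there are fewer than $2g$ Boolean solutions $\chi^u$ of $\mathcal E$, and reals $\lambda_u$, such that $\Lambda\approx\sum_u\lambda_u\mathrm{ev}_{\chi^u}$ on monomials of degree at most $2g$.*

## 6 Conclusion

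With arbitrary public features, the statistical value of a user's additional samples can be computationally inaccessible under privacy. For one coefficient, weighted averaging has essentially the best approximation ratio possible in polynomial time. For the full regression problem, efficient algorithms cannot guarantee any polynomial rate on designs that admit a nearly parametric private rate.

Our hard designs are specially constructed, and the polynomials in Sections 4 and 5 have large degree. We leave open whether a similar gap occurs for natural random designs, and whether Theorem 5 extends to prediction error.

## A Missing proofs of Section 3

*Proof of Lemma 1.* Each score has sensitivity at most $1$, so Algorithm 2 is $(\varepsilon,0)$-DP. Hoeffding's inequality gives $\mathbb E[\mathrm{err}(\beta)]\le2me^{-s\eta_0^2/2}=K/(8s)$. Hence

$$\Pr[\mathrm{err}(\beta)\ge K/8]\le1/s.\tag{3}$$

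Suppose that $\mathrm{err}(\beta)<K/8$. Then some grid point has score less than $K/8$. Since $|\Theta|\le3\sqrt s$, the output has score less than $7K/8$ except with probability $3\sqrt s\,e^{-3\varepsilon K/8}\le3/s$.

Let $\beta'$ attain the score of such an output $\theta$. Then $|A_l\cdot(\beta'-\beta)|\le2\eta_0$ for all but fewer than $K$ rows. By stability, $|\theta-a\cdot\beta|\le3\kappa\eta_0$. The error is never more than $2\kappa$, so the risk is at most $9\kappa^2\eta_0^2+16\kappa^2/s$. ∎

## B Missing proofs of Section 4

*Proof of Lemma 3.* Let $\hat\beta$ minimize $\mathrm{err}$. If $\mathrm{err}(\hat\beta)+\mathrm{Lap}(2/\varepsilon)>K/4$, output $0$. Otherwise add independent $\mathrm{Lap}(4d\kappa\eta_0/\varepsilon)$ noise to each coordinate of $\hat\beta$, clip to $[-\kappa,\kappa]^d$, and output the result.

On neighboring inputs, the minimum values of $\mathrm{err}$ differ by at most $1$. If both are less than $K/2$, stability puts the two minimizers within $\ell_1$ distance $2d\kappa\eta_0$. The test and the release then cost $\varepsilon/2$ each. Otherwise both minima are at least $K/2-1\ge3K/8$. In that case both runs output $0$ except with probability $e^{-\varepsilon K/16}\le\delta$. So the algorithm is $(\varepsilon,\delta)$-DP.

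If $\mathrm{err}(\beta)<K/8$, then $\|\hat\beta-\beta\|_\infty\le2\kappa\eta_0$, and the test passes except with probability $\delta\le1/s$. Clipping does not increase the error. By (3), the risk is at most

$$4d\kappa^2\eta_0^2+32d^3\kappa^2\eta_0^2/\varepsilon^2+8d\kappa^2/s.$$

The bound for the prediction loss follows from the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 4.* A sum of $j$ entries of $H$ equals $0$ with probability $p_j$, and no value is more likely. The sequence $\sqrt u\binom{2u}u4^{-u}$, $u\ge1$, increases from $\frac12$ to $1/\sqrt\pi$. Therefore

$$\frac1{2\sqrt{bj}}\le p_j\le\frac1{\sqrt{bj}},\qquad p_j\le p_k\sqrt{k/j}\quad(j\le k).$$

It follows that $1-3/k\le Lp_k^{16}\le1-2/k$ and $(bk)^8/2\le L\le(4bk)^8$.

*Part 1.* Let $Z$ count the selections in $\ker H$ with the given values. Then $\mu=\mathbb E[Z]=(Lp_k^{16})^k$ lies in $[1/64,e^{-2}]$, because $k\ge6$.

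Condition on the columns of one selection. Another selection that shares exactly $i<k$ positions with it has $j=k-i$ fresh columns. So it lies in the kernel with probability at most

$$p_j^{16k}\le p_k^{16k}(k/j)^{8k}\le p_k^{16k}(ek)^{8i}.$$

Here we used $(k/j)^k=(1+i/j)^j(k/j)^i\le(ek)^i$. There are at most $k^iL^{k-i}$ such selections with the given values. Hence

$$\mathbb E[Z(Z-1)]\le\mu^2\sum_{i\ge0}\big(k(ek)^8/L\big)^i\le2\mu^2.$$

We conclude that $\Pr[Z=1]\ge\mathbb E[Z-Z(Z-1)]\ge\mu(1-2\mu)>1/100$.

*Part 2.* Let $\ell=3k/2$. If the property fails, there are a set $I$ of size $\ell$ and orthonormal vectors $u,u'$ supported on $I$ with $\|Hu\|_2,\|Hu'\|_2<1/(10\ell)$. By the Cauchy–Binet formula, some $2\times2$ minor of $(u\ u')$ has absolute value at least $\sqrt2/\ell$.

Round all entries toward zero to multiples of $1/(20b\ell^2)$, obtaining $\tilde u,\tilde u'$. That minor is still at least $1/\ell$ in absolute value. Since the entries of $H$ are at most $2b$ in absolute value,

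$$\|H\tilde u\|_\infty,\ \|H\tilde u'\|_\infty\le\frac1{5\ell}.\tag{4}$$

Fix a rounded pair with such a minor. In one row of $H$, condition on all entries except the two indexed by the minor. The inverse of the corresponding $2\times2$ matrix has entries at most $\ell$ in absolute value. So any two values of the remaining pair that satisfy (4) differ by at most $4/5$ in each coordinate. At most one integer pair qualifies, and it has probability at most $p_1^2\le1/b$. The rows are independent, so (4) has probability at most $b^{-16k}$.

There are at most $M^\ell(41b\ell^2)^{2\ell}$ choices of $(I,\tilde u,\tilde u')$. The failure probability is therefore at most

$$\Big[(kq)^{3/2}(4bk)^{12}(41b\ell^2)^3b^{-16}\Big]^k\le\big[10^{14}(kq)^{20}/b\big]^k<\frac1{200}.\qquad∎$$

## C Missing proofs of Section 5

*Proof of Lemma 7.* For a tuple $\mathbf i\in[M]^j$, let $z_{\mathbf i}$ be the product of its variables. Let $\theta_j=(M+1)^{t-j}\eta$, and call $\mathbf i$ *heavy* if $|\Lambda(z_{\mathbf i})|>\theta_j$.

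A heavy tuple of length $j<t$ has a heavy one-step extension in every block. Otherwise that block's equation would give $|\Lambda(z_{\mathbf i})|\le M\theta_{j+1}+\eta\le\theta_j$.

Let $h_j$ be the number of heavy tuples of length $j$, divided by $k^j$. Then $0\le h_0\le\dots\le h_t<g$. Divide $[0,t]$ into $4g$ intervals of length $2g$. One of them gives a $j$ with $h_{j+2g}-h_j<\frac14$.

For $\mathbf i\in[M]^j$, define its *excess* as

$$k^{-2g}\cdot\#\{\text{heavy extensions of }\mathbf i\text{ of length }j+2g\}-\mathbb 1[\mathbf i\text{ is heavy}].$$

The excess is nonnegative. Choose $j$ blocks independently and uniformly, and let $\mathbf B\subseteq[M]^j$ be their product. The expected number of heavy tuples in $\mathbf B$ is $h_j<g$. The expected total excess in $\mathbf B$ is less than $\frac14$. By Markov's inequality, some $\mathbf B$ has fewer than $2g$ heavy tuples and total excess less than $\frac12$.

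For $\mathbf i\in\mathbf B$, let $\Lambda_{\mathbf i}$ be the functional $F\mapsto\Lambda(z_{\mathbf i}F)$, restricted to degree $2g$. We apply Lemma 6 with $\theta_0$ in place of $\eta$, which does not change the meaning of $\approx$. Note that $2g-1\ge3$, and that $\nu_i\ge k^i$ for $i\ge3$.

- If $\mathbf i$ is not heavy, $\Lambda_{\mathbf i}$ has weight less than $\frac12k^{2g}$. So $\Lambda_{\mathbf i}\approx0$.
- If $\mathbf i$ is heavy, $\Lambda_{\mathbf i}$ has weight less than $\frac32k^{2g}$. So it is approximately zero, or approximately a multiple of evaluation at a solution.

Finally, $j$ applications of the block equations give $\Lambda\approx\sum_{\mathbf i\in\mathbf B}\Lambda_{\mathbf i}$ on monomials of degree at most $2g$. ∎

*Proof of Theorem 5.* Suppose that some polynomial $p$ bounds the circuit size needed for all easy instances. We invert $f_N$.

Form the constraint problem of the circuit for $f_N$, with no condition on its output. We have $N,N'\le k\le N^{O(1)}$, after padding if necessary. On Boolean solutions of $\mathcal E$, the bit on each wire is a linear form in $z$ with coefficients in $\{0,1\}$. Let $U_1,\dots,U_N$ be the forms for the inputs, and $O_1,\dots,O_{N'}$ those for the outputs.

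Take $g=\lceil128/\gamma^3\rceil$, $t=8g^2$ and $K=gk^t$. Define $A$ as in Section 4.3, but replace its last group of rows by $K$ copies of $\Lambda(\prod_{j\in J}O_j)$ for every $J\subseteq[N']$ with $|J|\le2g$, including $J=\emptyset$. This matrix depends only on $N$ and $H$.

For a string $o\in\{0,1\}^{N'}$, let $r(o)$ equal $\prod_{j\in J}o_j$ on the rows for $J$, and $0$ on all other rows. If a solution $\chi$ encodes the input $x$, then $\mathrm{ev}_\chi$ is admissible and $A\,\mathrm{ev}_\chi$ differs from $r(f_N(x))$ in $k^t$ entries. Also $\mathrm{ev}_\chi(U_i)=x_i$.

We claim that, for good $H$, the matrix $A$ is $(K,(kq)^{O(1)})$-stable for each target $\Lambda(U_i)$. Suppose that fewer than $K$ rows exceed $\eta$ in absolute value, and take the decomposition from Lemma 7. Group its solutions by their output strings.

For a group with output $o$, fewer than $2g$ output bits distinguish $o$ from the outputs of all other groups. Multiplying the corresponding factors $O_j$ or $1-O_j$ gives a polynomial $F$ that is $1$ on this group and $0$ on the others. The value $\Lambda(F)$ is a signed sum of at most $2^{2g}$ of the new rows, so $\Lambda(F)\approx0$. Hence the $\lambda_u$ in each group sum to approximately zero. Since $f_N$ is injective, $U_i$ is constant on each group. Thus $\Lambda(U_i)\approx0$, as claimed.

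By Lemma 4, for each $x$, with probability at least $1/200$ the matrix $H$ is good and $\mathcal E$ has a solution encoding $x$. By a union bound over $x$, some list of at most $200(N+1)$ good matrices serves every $x$. Fix such a list.

Choose $s$ and $\varepsilon$ as in part 1 of Section 4.4. By Lemma 1, each of the resulting instances is $\gamma$-easy at $\varepsilon$, for each target $\Lambda(U_i)$. So each has a circuit of size $N^{O(1)}$ that $\gamma$-solves it.

Given $o=f_N(x)$, run all these circuits on labels with means $r(o)$ and round their outputs. By Lemma 2 and (2), a matrix that serves $x$ yields all bits of $x$ with probability at least $\frac12$. Candidates can be checked by evaluating $f_N$. After $N+1$ repetitions, the failure probability is less than $2^{-N}$. So one fixed choice of the random bits works for every $x$, contradicting Assumption 1. ∎
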